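\documentclass[11pt, a4paper]{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[round]{natbib}
\usepackage{typearea}
\typearea{12}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{{\rm E}}
\newcommand{\Prob}{{\rm P}}
\newcommand{\AICc}{{\rm AICc}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{How much can the corrected Akaike information criterion\\ be improved in high dimension?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The corrected Akaike information criterion is known to be an inadmissible estimator of the Kullback--Leibler discrepancy in Gaussian multivariate regression. We study how much of its mean squared error can be removed when the number $q$ of responses is fixed and the ratio of the number of covariates to the sample size tends to $\gamma\in(0,1)$. The known modification guarantees only a vanishing fraction. We give dominating estimators that remove a fixed fraction, uniformly over rank-deficient coefficient matrices. Over rank at most $r$, the largest limiting fraction that a dominating estimator can guarantee is asymptotic to
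\[
\frac{4\gamma}{1+3\gamma}\cdot\frac{32}{\pi^2}\cdot\frac{\log^4r}{r^2}
\]
when subsequently $r,q\to\infty$ with $r\log^2r/q\to0$. Without the requirement of domination, the constant is exactly four times as large.
\end{abstract}

\section{Introduction}
Let $y_1,\dots,y_n\in\mathbb{R}^q$ be independent responses with
\begin{align}
y_i\sim{\rm N}_q(B^\top x_i,\Sigma), \label{model}
\end{align}
where $B\in\mathbb{R}^{p\times q}$ and $\Sigma\succ O$ are unknown and $X=(x_1,\dots,x_n)^\top$ has rank $p$. Write $\hat B,\hat\Sigma$ for the maximum likelihood estimates. The predictive quality of the fitted model is measured by the Kullback--Leibler discrepancy
\[
d=nq\log(2\pi)+n\log\det\hat\Sigma+n\tr(\hat\Sigma^{-1}\Sigma)+\tr\{\hat\Sigma^{-1}(\hat B-B)^\top X^\top X(\hat B-B)\},
\]
which has the same expectation as the corrected Akaike information criterion \citep{Sugiura,Hurvich,Bedrick}
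\[
\AICc=nq\log(2\pi)+n\log\det\hat\Sigma+\frac{nq(n+p)}{n-p-q-1}.
\]
\citet{Matsuda} regarded AICc as an estimator of the random quantity $d$, in the loss estimation framework of \citet{Johnstone}. He constructed a modification, MAICc, with uniformly smaller mean squared error (MSE). His simulations showed that it helps most when $B$ is nearly of low rank, but also that the improvement is small for $q\ge2$, and he suggested that better estimators should exist.

In this study, we ask how large the improvement can be. We fix $q$ and let $n\to\infty$ with $p/n\to\gamma\in(0,1)$. Then MAICc removes a fraction $O(1/n)$ of the MSE at $B=O$. Theorem~\ref{th_main} shows that a dominating estimator can remove a limiting fraction of at least $2\gamma/(1+3\gamma)$ there, and that no estimator can guarantee more than $4\gamma/(1+3\gamma)$ for all $\Sigma$. For $\gamma=1/3$, these are one third and two thirds. Over $\rank B\le r$, we find the largest limiting fraction with its exact constant as $r\to\infty$ and $r\log^2r/q\to0$. We do this both for dominating estimators and for arbitrary ones. The two constants are in the ratio $1:4$, so never being worse than AICc costs three quarters of the attainable improvement. Domination always refers to the exact MSE at every $(B,\Sigma)$, for all sufficiently large $n$.

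The closest results are those of \citet{Matsuda} and, for known covariance, \citet{MS}. See \citet{FW} for a review of loss estimation. Our proofs borrow several ideas. \citet{Rukhin} related high-dimensional improvement of mean and variance estimators to estimation of a nonnegative normal mean, and our limit problem is a matrix version of that one. Unbiased estimation of an approximating functional, paired with moment-matching priors, is the method of \citet{LNS} and \citet{CL}. It was applied to singular values by \citet{TV}. We also use the imaginary noise of \citet{Stefanski}, the second moment of a weak random spike \citep{Perry}, and the differential inequality method of \citet{HL}. The trigonometric form of our optimal rules is familiar from the bounded normal mean \citep{Bickel}.

Section~\ref{sec:frame} formulates the question. Section~\ref{sec:limit} treats a limit problem for a Gaussian symmetric matrix, and Section~\ref{sec:main} derives the main theorem from it. Section~\ref{sec:concl} lists what remains open. The Appendix contains the technical lemmas.

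\section{Improvement in loss estimation}\label{sec:frame}

\subsection{General setting}
The relative improvement of an estimator $\lambda$ of $d$ is
\[
{\rm RI}(\lambda;B,\Sigma)=1-\frac{\E_{B,\Sigma}[(\lambda-d)^2]}{\E_{B,\Sigma}[(\AICc-d)^2]}.
\]
For $0\le r<q$, define
\[
\bar I_n(q,r)=\sup_\lambda\ \inf_{\rank B\le r,\ \Sigma\succ O}{\rm RI}(\lambda;B,\Sigma).
\]
Define $I_n(q,r)$ in the same way, with the supremum restricted to those $\lambda$ for which ${\rm RI}\ge0$ at every $(B,\Sigma)$, whatever the rank of $B$.

Put $m=n-p$. An orthogonal transformation turns the data into independent matrices
\[
Z=(X^\top X)^{1/2}\hat B\sim{\rm N}_{p,q}(M,I_p,\Sigma),\qquad R\sim{\rm N}_{m,q}(O,I_m,\Sigma),
\]
where $M=(X^\top X)^{1/2}B$ and $R^\top R=n\hat\Sigma$. Let $N=Z-M$, $S=R^\top R/m$ and $D=d-\AICc$. For $\Sigma=I_q$,
\begin{align}
D=\frac nm\tr\{S^{-1}(N^\top N-pI_q)\}+\frac{n(n+p)}{m}\left(\tr S^{-1}-\frac{mq}{m-q-1}\right). \label{D}
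\end{align}
For general $\Sigma$ the same formula holds with $N\Sigma^{-1/2}$ and $R\Sigma^{-1/2}$ in place of $N$ and $R$. Thus the law of $D$ is free of the parameters.

Every limit in $n$ is taken with $q$ fixed and $p/n\to\gamma\in(0,1)$. Set
\[
\kappa=\sqrt{\frac{pqn}{m}},\qquad\tau=\frac{2n\kappa}{m},\qquad\phi=\frac{4\gamma}{1+3\gamma}.
\]
Expanding $S^{-1}$ around $I_q$ in \eqref{D} gives
\begin{align}
\frac D\tau=\frac{\|N\|_{\rm F}^2-(p/m)\|R\|_{\rm F}^2}{\kappa}-\frac{\|N\|_{\rm F}^2+\|R\|_{\rm F}^2-nq}{2\kappa}+O_{L^2}(n^{-1/2}). \label{Dexp}
\end{align}
The two leading terms are uncorrelated, with variances $2$ and $m/(2p)$. Hence
\begin{align}
\E[D^2]/\tau^2\to2/\phi. \label{mse}
\end{align}
Below, $\|\cdot\|$ is the operator norm and $\|\cdot\|_2$ is the $L^2$ norm of a random variable.

\subsection{The known improvement}
\begin{proposition}[\citealp{Matsuda}]
Suppose that $m>q+1$ and
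\[
0<c\le\frac{4n^2}{m(qm+2)}\left(p-2q-2-\frac{q^2+q-2}{m-q-1}\right).
\]
Then ${\rm MAICc}=\AICc-c\tr\{\hat\Sigma(Z^\top Z)^{-1}\}$ dominates AICc.
\end{proposition}

Here $c=O(n)$, so at $B=O$ the correction $h=\AICc-{\rm MAICc}$ has standard deviation $O(n^{-1/2})$. The reduction in MSE is $-2\E[hD]-\E[h^2]\le2|{\rm Cov}[h,D]|=O(1)$. By \eqref{mse}, the relative improvement at $B=O$ is $O(1/n)$. The corrections constructed below are of order $\sqrt n$, whereas $h$ is of order one.

\section{Loss estimation for a Gaussian symmetric matrix}\label{sec:limit}

\subsection{Setting and a simple dominating rule}
Let $G$ be a symmetric $q\times q$ matrix whose upper triangular entries are independent and centered normal, with variance $2/q$ on the diagonal and $1/q$ off it. We write $G',G''$ for independent copies. We observe
\[
W=A+G,\qquad A\succeq O,
\]
and estimate $\tr G$ by $-u(W)$. The gain of the rule $u$ over the unbiased estimate $0$ is
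\[
\Delta(u,A)=\E[-2u(W)\tr G-u(W)^2],
\]
taken to be $-\infty$ if $\E[u^2]=\infty$. It is concave in $u$ and at most $2$. Moreover, $\Delta(u,A)\ge0$ implies $\E[u^2]\le8$. Let
\[
\bar\Gamma(q,r)=\sup_u\inf_{\rank A\le r}\Delta(u,A),
\]
and let $\Gamma(q,r)$ be the same supremum over rules with $\Delta(u,A)\ge0$ for all $A\succeq O$.

Put $\partial u(W)=\frac{\rm d}{{\rm d}t}u(W+tI_q/q)|_{t=0}$. Since $\tr G\sim{\rm N}(0,2)$ is independent of the traceless part of $G$, Stein's lemma gives
\begin{align}
\Delta(u,A)=\E[-4\,\partial u-u^2] \label{stein}
\end{align}
whenever $u$ is bounded and Lipschitz in the direction $I_q$.

Let $w_1\le\dots\le w_q$ and $a_1\le\dots\le a_q$ be the eigenvalues of $W$ and $A$. Define
\[
T(W)=\sum_j\min(w_j,w_1+7),\qquad k(A)=\sum_j\min(a_j,a_1+1).
\]
Then $\partial T=1$ and $qw_1\le T\le q(w_1+7)$. If $\rank A\le r<q$, then $k(A)\le r$.

\begin{theorem}\label{th_simple}
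There are absolute constants $c,C,C_0>0$ such that, for all $q$, $A\succeq O$ and $t>0$,
\begin{align}
\Prob(T\le k(A)-t)+\Prob(T\ge10k(A)+t)\le Ce^{-ct}, \label{Ttail}
\end{align}
and the rule $v=1/\max(T+2C_0,C_0)$ satisfies $\Delta(v,A)\ge c(1+k(A))^{-2}$.
\end{theorem}
\begin{proof}
Write $k=k(A)$ and $\xi=q(\|G\|-3)_+$. The bound $\Prob(\|G\|>2+s)\le2e^{-qs^2/4}$ \citep[Theorem II.11]{DS} gives $\Prob(\xi>t)\le2e^{-t}$.

Obtain $A'\preceq A$ by truncating the eigenvalues of $A$ at $a_1+1$. The eigenvalues of $A'+G$ differ from each other by at most $1+2\|G\|$. Since $T$ is monotone in the Loewner order,
\[
T(A+G)\ge T(A'+G)\ge k+\tr G-2\xi.
\]
Next, let $\Pi$ be the spectral projection of $A$ for $[a_1,a_1+1]$, and let $l=q-\rank\Pi$. Then $l\le k$. The sum of the $q-l$ smallest eigenvalues of $W$ is at most $\tr(\Pi W)$, so
\[
T(A+G)\le\tr(\Pi W)+l(a_1+\|G\|+7)\le10k+\tr(\Pi G)+\xi.
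\]
Both $\tr G$ and $\tr(\Pi G)$ are centered normal with variance at most $2$. This proves \eqref{Ttail}.

On $\{T>-C_0\}$ we have $\partial v=-v^2$. For large $C_0$, \eqref{stein} and \eqref{Ttail} therefore give
\[
\Delta(v,A)=3\E[v^2]-4C_0^{-2}\Prob(T\le-C_0)\ge(10k+3C_0)^{-2}-Ce^{-c(k+C_0)}.
\]
If $C_0$ is large enough, the last term is at most half of the preceding one for all $k\ge0$.
\end{proof}

Two classes of rules will be carried back to the regression model. Let $\mathcal U$ consist of the bounded functions of $(w_1,\dots,w_q)$ that extend continuously to ordered tuples in $(-\infty,\infty]^q$. Note that $v\in\mathcal U$. We call $u$ \emph{regular} if
\[
u=(1-\delta)u_1+\delta v\qquad\text{and}\qquad\inf_{A\succeq O}(1+k(A))^2\Delta(u,A)>0,
\]
where $0<\delta\le1$ and $u_1\in\mathcal U$ vanishes whenever $w_1$ exceeds some constant.

\subsection{A bound for all rules}
Put
\[
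\rho_r=\frac{\pi^2r}{4\log^2r}.
\]
Roughly speaking, $r$ weak spikes in random directions can imitate a shift of $A$ by $\rho_rI_q/q$, and this limits the gain. In the rest of this section, $\delta\in(0,1)$ is fixed, constants may depend on $\delta$, and $o(\cdot)$ refers to $r\to\infty$.

\begin{theorem}\label{th_upper}
As $r\to\infty$, uniformly in $q>r$,
\[
\Gamma(q,r)\le(4\pi^2+o(1))\rho_r^{-2},\qquad\bar\Gamma(q,r)\le(16\pi^2+o(1))\rho_r^{-2}.
\]
\end{theorem}
\begin{proof}
Suppose that $\Delta(u,A)\ge\Delta_0>0$ whenever $\rank A\le r$.

First, consider a single spike. Let $e,e'$ be independent and uniform on the unit sphere of $\mathbb{R}^q$. By the generating function of the Hermite polynomials, the likelihood ratio of $xee^\top+G$ with respect to $G$ is
\[
L_x=\sum_{j\ge0}x^jh_j(G),\qquad h_j(G)=\frac{(q/2)^{j/2}}{j!}\,\E_e\big[{\rm He}_j(\sqrt{q/2}\,e^\top Ge)\big].
\]
Here $h_0=1$, $h_1=\tr G/2$, and
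\[
\|h_j\|_2^2=\frac{(q/2)^j}{j!}\E[(e^\top e')^{2j}]\le\frac{(2j-1)!!}{2^jj!}\le1.
\]

Next, we build a path of priors. Take $\nu_0,\nu_1$ from Lemma~\ref{lem_measure} with $\theta=1-\delta$ and $\sigma=(4/\pi)(1+\delta)\log r$. Put $\mu_j=\int x^j\,{\rm d}(\nu_1-\nu_0)$, $s=(1-\delta)r$ and $\rho=s\mu_1$. Then
\begin{align}
\rho\sim\left(\frac{1-\delta}{1+\delta}\right)^2\rho_r,\qquad s\sum_{j\ge2}|\mu_j|\le Cr^{-\delta}. \label{moments}
\end{align}
Let $J$ be Poisson with mean $s$, conditioned on $J\le r$. It satisfies $j\Prob(J=j)=s\Prob(J=j-1)$ for $1\le j\le r$, and $\Prob(J=r)\le Ce^{-cr}$. For $t\in[0,1]$, let $\E_t$ denote expectation when $A=\sum_{i\le J}x_ie_ie_i^\top$, with independent $x_i\sim(1-t)\nu_0+t\nu_1$ and uniform $e_i$. This prior is supported on rank at most $r$.

Put $F(t)=\E_t[u]$ and $U(t)^2=\E_t[u^2]\le8$. The function $F$ is a polynomial. Differentiating the law of each $x_i$ in turn gives
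\[
F'(t)=s\,\E_t\Big[1\{J<r\}\,u(A+G)\sum_{j\ge1}\mu_jh_j(G)\Big]=\frac\rho2\E_t[u\tr G]+O(r^{-\delta})U(t),
\]
where we used \eqref{moments}, the independence of $J$ and $G$, and the Cauchy--Schwarz inequality. Averaging the assumed gain over the prior, and using $U^2\ge F^2$, we obtain
\[
\Delta_0\le-\frac4\rho F'+\frac{Cr^{-\delta}}\rho U-U^2\le-\frac4\rho F'-(1-\delta)F^2+\frac{C'r^{-2\delta}}{\rho^2}.
\]
Let $\Delta_1=\Delta_0-C'r^{-2\delta}\rho^{-2}$. There is nothing to prove unless $\Delta_1>0$. In that case, integration over $t\in[0,1]$ yields
\begin{align}
\frac\rho4\le\int_{F(1)}^{F(0)}\frac{{\rm d}y}{\Delta_1+(1-\delta)y^2}\le\frac{\pi}{\sqrt{(1-\delta)\Delta_1}}. \label{riccati}
\end{align}
Letting $r\to\infty$ and then $\delta\to0$ proves the bound on $\bar\Gamma$.

Finally, suppose also that $\Delta(u,A)\ge0$ for all $A\succeq O$. For fixed $A$, the function $H(t)=\E[u(A+tI_q/q+G)]$ is bounded on $t\ge0$, and $H'=\E[u\tr G]/2\le-H^2/4$. If $H(0)$ were negative, $H$ would reach $-\infty$ in finite time. Hence $u$ has nonnegative mean at every $A$, and so $F(1)\ge0$. This halves the last bound in \eqref{riccati} and proves the bound on $\Gamma$.
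\end{proof}

\subsection{Rules attaining the bound}
\begin{theorem}\label{th_lower}
Let $r\to\infty$ and $r\log^2r/q\to0$. There are regular rules $u$ and rules $\bar u\in\mathcal U$ with
\[
\inf_{\rank A\le r}\Delta(u,A)\ge(4\pi^2-o(1))\rho_r^{-2},\qquad\inf_{\rank A\le r}\Delta(\bar u,A)\ge(16\pi^2-o(1))\rho_r^{-2}.
\]
\end{theorem}
\begin{proof}
Let $K=(2/\pi)(1-\delta)\log r$ and $\rho=r/\{(1-\delta)K^2\}=(1-\delta)^{-3}\rho_r$. Take the entire function $f$ of Lemma~\ref{lem_f}. For $h\in\{f,f'\}$, define
\begin{align}
T_h(W)=\E[\tr h(W+{\rm i}G')\mid W]. \label{Th}
\end{align}
This is real, bounded and orthogonally invariant, and $\partial T_f=T_{f'}/q$. The eigenvalues of $W+{\rm i}G'$ lie in the strip $|{\rm Im}\,z|\le\|G'\|$. Thus Lemma~\ref{lem_f}(b), Lemma~\ref{lem_eig} and dominated convergence show that $T_f\in\mathcal U$.

Suppose that $k(A)\le13r$. Lemma~\ref{lem_f}(a) gives
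\[
\tr f(A)\ge-C,\qquad q^{-1}\tr f'(A)=1+O(K^2r/q)=1+o(1).
\]
If $\rank A\le r$, it also gives $\tr f(A)\le\rho+C$. By Lemma~\ref{lem_var} and Chebyshev's inequality, $\|\partial T_f\|_2\le C$, and outside an event of probability $O(K^4r^{-2\delta})$,
\begin{align}
\partial T_f\ge1-\delta,\qquad T_f>-\delta\rho/2,\qquad\text{and, if }\rank A\le r,\quad T_f<(1+\delta)\rho. \label{good}
\end{align}

For $0<\omega\le\pi/\{(1+3\delta)\rho\}$, define
\[
g(t)=4(1-\delta)\omega\cot\{\omega(t+\delta\rho)\},\qquad-\delta\rho/2\le t\le(1+\delta)\rho,
\]
and extend $g$ continuously by constants on both sides. Then $|g|\le C/\rho$ and $-C/\rho^2\le g'\le0$. Inside the interval,
\begin{align}
-4(1-\delta)g'-g^2=16(1-\delta)^2\omega^2. \label{ode}
\end{align}
By the Cauchy--Schwarz inequality, the event where \eqref{good} fails contributes $O(\rho^{-2}K^2r^{-\delta})=o(r^{-2})$ to $\E|4g'(T_f)\partial T_f+g(T_f)^2|$.

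For $\bar u$, take $\omega=\pi/\{(1+3\delta)\rho\}$ and $\bar u=g(T_f)$. By \eqref{stein}, \eqref{good} and \eqref{ode},
\begin{align}
\Delta(\bar u,A)\ge16(1-\delta)^2\omega^2-o(r^{-2})\qquad\text{for }\rank A\le r. \label{attain}
\end{align}

For $u$, take instead $\omega=\pi/\{2(1+2\delta)\rho\}$. Then $g\ge0$, and $g=0$ on $[(1+\delta)\rho,\infty)$. Let $\chi(t)=\min\{1,(12-t)_+\}$ and
\[
u_1=g(T_f)\,\chi(T/r).
\]
This rule belongs to $\mathcal U$ and vanishes for $w_1\ge12r/q$. Since $g\ge0$, $\chi'\le0$ and $\partial T=1$,
\[
-4\,\partial u_1-u_1^2\ge\chi(T/r)\{-4g'(T_f)\partial T_f-g(T_f)^2\}.
\]
If $k(A)\le13r$, the right side is nonnegative on \eqref{good}, so $\Delta(u_1,A)\ge-o(r^{-2})$. If $\rank A\le r$, then $\Prob(T>11r)\le Ce^{-cr}$ by \eqref{Ttail}, so $u_1$ satisfies \eqref{attain} with the present $\omega$. If $k(A)>13r$, then \eqref{Ttail} gives
\[
|\Delta(u_1,A)|\le C\,\Prob(T<12r)^{1/2}\le Ce^{-ck(A)}.
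\]
Thus $\Delta(u_1,A)\ge-o(1)(1+k(A))^{-2}$ uniformly in $A\succeq O$. By concavity and Theorem~\ref{th_simple}, the rule $u=(1-\delta)u_1+\delta v$ is regular for large $r$, and $\Delta(u,A)\ge(1-\delta)\Delta(u_1,A)$. Letting $\delta\to0$ sufficiently slowly proves both assertions.
\end{proof}

The construction explains the factor four. A dominating rule can use only the positive half of a branch of the cotangent, which halves $\omega$.

\section{Largest improvement over the corrected AIC}\label{sec:main}
We return to model \eqref{model} with unknown $\Sigma$. To a rule $u\in\mathcal U$ we associate the estimator
\[
\lambda_u=\AICc-\tau\,u(W_n),\qquad W_n=\kappa^{-1}(S^{-1/2}Z^\top ZS^{-1/2}-pI_q).
\]
By invariance, its reduction in MSE depends only on the eigenvalues of $A=\Sigma^{-1/2}M^\top M\Sigma^{-1/2}/\kappa$, a matrix of the same rank as $B$. We write this reduction as $\tau^2\Delta_n(u,A)$, so that
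\[
\Delta_n(u,A)=\E[-2u(W_n)D/\tau-u(W_n)^2].
\]

\begin{theorem}\label{th_main}
In model \eqref{model}, fix $0\le r<q$ and let $n\to\infty$ with $p/n\to\gamma\in(0,1)$. Put $\phi=4\gamma/(1+3\gamma)$.
\begin{enumerate}
\item[(i)] There are absolute constants $c,C>0$ such that
\[
\frac{c\,\phi}{(r+1)^2}\le\liminf_nI_n(q,r)\le\limsup_n\bar I_n(q,r)\le\phi\min\left\{1,\frac{C\log^4(r+2)}{(r+1)^2}\right\}.
\]
The single estimator $\lambda_v$ dominates AICc for large $n$ and satisfies the lower bound for every $r<q$.
\item[(ii)] We have $\liminf_nI_n(q,0)\ge\phi/2$ and $\lim_n\bar I_n(q,0)=\phi$.
\item[(iii)] If subsequently $r\to\infty$ and $r\log^2r/q\to0$, then
\begin{align*}
\liminf_nI_n(q,r)\sim\limsup_nI_n(q,r)&\sim\frac{32\,\phi}{\pi^2}\,\frac{\log^4r}{r^2},\\
\liminf_n\bar I_n(q,r)\sim\limsup_n\bar I_n(q,r)&\sim\frac{128\,\phi}{\pi^2}\,\frac{\log^4r}{r^2}.
\end{align*}
\end{enumerate}
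\end{theorem}

The proof uses two propositions. In their proofs, constants may depend on $q$, $\gamma$ and the rule.

\begin{proposition}\label{prop_down}
We have $\limsup_nI_n(q,r)\le\phi\,\Gamma(q,r)/2$ and $\limsup_n\bar I_n(q,r)\le\phi\,\bar\Gamma(q,r)/2$.
\end{proposition}
\begin{proof}
Suppose that, along a subsequence, arbitrary estimators $\AICc-\tau u_n$ reduce the MSE by at least $\tau^2\Delta_0>0$ whenever $\rank B\le r$. For the first assertion, suppose also that they never increase it, and let $A$ range over all $A\succeq O$. For the second, restrict $A$ to rank at most $r$. Put $b(A)=\Delta_01\{\rank A\le r\}$. By \eqref{mse}, it suffices to find a rule with $\Delta(u,A)\ge b(A)$ on this range.

Let $\alpha=\sqrt{\gamma/(1-\gamma)}$. For $\vartheta=(A,H)$ with $H$ symmetric, take
\[
\Sigma=I_q+\sqrt{q/n}\,(H-\alpha A),\qquad M=\Psi(\kappa A)^{1/2},
\]
where $\Psi$ is uniform on the $p\times q$ matrices with orthonormal columns. In this mixture model, the pair
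\[
V_1=\frac{Z^\top Z-pS}{\kappa},\qquad V_2=\frac{Z^\top Z+mS-nI_q}{\sqrt{nq}}
\]
is sufficient, by orthogonal invariance. The matrix $Z^\top Z$ is the sum of a $W_q(p-q,\Sigma)$ matrix and an independent matrix $\kappa(A+o_p(1))$. Standardized Wishart laws of fixed dimension converge to normal laws in total variation. Hence the density $p_{n,\vartheta}$ of $(V_1,V_2)$ converges in $L^1$ to the density $p_\vartheta$ of $(A+G,H+G')$. Second moments converge as well. By \eqref{Dexp}, $D/\tau-\ell_\vartheta\to0$ in $L^2$, where
\[
\ell_\vartheta=\tr(V_1-A)-\tr(V_2-H)/(2\alpha).
\]
A nonnegative reduction in MSE forces $\E[u_n^2]\le4\E[D^2]/\tau^2$. Therefore $\tilde u_n=\E[u_n\mid V_1,V_2]$ is bounded in $L^2(p_{n,\vartheta})$, and Jensen's inequality gives
\[
\liminf_n\int(-2\tilde u_n\ell_\vartheta-\tilde u_n^2)\,p_{n,\vartheta}\ge b(A).
\]

Pass to a subsequence along which $\tilde u_np_{n,\vartheta_0}^{1/2}$ converges weakly in $L^2$ for $\vartheta_0=(O,O)$, and write the limit as $\tilde up_{\vartheta_0}^{1/2}$. Then $\tilde u_np_{n,\vartheta}^{1/2}\to\tilde up_\vartheta^{1/2}$ weakly for every $\vartheta$ in our range. Indeed, along any further subsequence on which the densities converge almost everywhere, Egorov's theorem applied to $p_{n,\vartheta}/p_{n,\vartheta_0}$ identifies every weak limit point. Also, $\ell_\vartheta p_{n,\vartheta}^{1/2}\to\ell_\vartheta p_\vartheta^{1/2}$ strongly in $L^2$. Weak lower semicontinuity of the norm now yields
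\begin{align}
\E[-2\tilde u\,\{\tr G-\tr G'/(2\alpha)\}-\tilde u^2]\ge b(A),\qquad\tilde u=\tilde u(A+G,H+G'). \label{two}
\end{align}
In particular, $\E[\tilde u^2]$ is bounded uniformly in $\vartheta$.

It remains to remove $H$. Average \eqref{two} over $H=sG''$, and put $u_s(W)=\E[\tilde u(W,sG''+G')\mid W]$. Since $\|\E[\tr G'\mid sG''+G']\|_2\le\sqrt2/s$, Jensen's inequality gives $\Delta(u_s,A)\ge b(A)-C/s$. A weak limit as $s\to\infty$, taken as above, is the required rule.
\end{proof}

\begin{proposition}\label{prop_up}
If $u\in\mathcal U$, then $\sup_{A\succeq O}|\Delta_n(u,A)-\Delta(u,A)|\to0$. If $u$ is regular, then for all sufficiently large $n$, $\Delta_n(u,A)>0$ for every $A\succeq O$.
\end{proposition}
\begin{proof}
We may assume that $\Sigma=I_q$, that $A$ is diagonal, and that $M$ consists of $(\kappa A)^{1/2}$ followed by $p-q$ zero rows. Split $N$ accordingly into $N_1$ and $N_2$. With $Q=N_1/\sqrt\kappa$ and $G_n=(N_2^\top N_2-pS)/\kappa$,
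\begin{align}
W_n=S^{-1/2}\{(A^{1/2}+Q)^\top(A^{1/2}+Q)+G_n\}S^{-1/2}. \label{rep}
\end{align}
The law of $(S,Q,G_n,D/\tau)$ is free of $A$. By \eqref{Dexp}, it converges to that of $(I_q,O,G,\tr G+\xi)$, where $\xi$ is centered normal and independent of $G$. Realize this convergence almost surely, and consider any sequence $A_n$ whose diagonal entries converge in $[0,\infty]$. We have
\[
\pm\{(A_n^{1/2}+Q)^\top(A_n^{1/2}+Q)-A_n\}\preceq\|Q\|A_n+(\|Q\|+\|Q\|^2)I_q,
\]
and congruence by $S^{-1/2}$ multiplies each ordered eigenvalue by a factor tending to one. By Lemma~\ref{lem_eig}, the eigenvalues of $W_n$ and of $A_n+G$ have the same limits in $(-\infty,\infty]$. Since $u\in\mathcal U$ and $D/\tau$ is bounded in $L^2$, we get $\Delta_n(u,A_n)-\Delta(u,A_n)\to0$. Compactness of $[0,\infty]^q$ proves the first assertion.

Now let $u=(1-\delta)u_1+\delta v$ be regular. Since $k(A)\le q(a_1+1)$, the first assertion gives $\Delta_n(u,A)>0$ for large $n$ on any set where $a_1$ is bounded. It remains to treat large $a_1$, where the gain tends to zero.

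Let $w_j$ now denote the eigenvalues of $W_n$. The matrix in braces in \eqref{rep} is at least $A/2-Q^\top Q+G_n$. Hence
\[
1+a_1\le\zeta\,(1+(w_1)_+),\qquad\zeta=1+2\|Q\|^2+2\|G_n\|+2\|S\|,
\]
and each moment of $\zeta$ is bounded in $n$. By Markov's inequality,
\begin{align}
|\Delta_n(u_1,A)|+\Prob(T\le-C_0)\le C(1+a_1)^{-3}. \label{far1}
\end{align}
Also, \eqref{rep} shows that $w_1\le C(1+a_1)$ with probability at least $1/2$. Therefore
\begin{align}
v\le C\zeta/(1+a_1),\qquad\E[v^2]\ge c(1+a_1)^{-2}. \label{far2}
\end{align}

We evaluate $\E[vD]$ exactly. The divergence of $R\mapsto R(R^\top R)^{-1}$ is $(m-q-1)\tr\{(R^\top R)^{-1}\}$. Thus \eqref{D} and Stein's lemma give $\E[vD]=\E[\mathcal Dv]$, where
\[
\mathcal D=\frac nm\langle NS^{-1},\nabla_N\rangle-b\,\langle RS^{-1},\nabla_R\rangle,\qquad b=\frac{n(n+p)}{m(m-q-1)}\ge\frac{n^2}{m^2}.
\]
The lemma applies for large $n$: the bounded function $v$ is locally Lipschitz off the set $\{\det S=0\}$, which has codimension at least two, and its gradient is bounded by a polynomial in $\|Z\|$, $\|R\|$ and $\|S^{-1}\|$.

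The eigenvalues $w_j$ are almost surely simple. Write $l_j=p+\kappa w_j$, and choose $e_j$ with $Z^\top Ze_j=l_jSe_j$ and $e_j^\top Se_j=1$. Then $|Ze_j|^2=l_j$, and first-order perturbation gives
\[
\mathcal Dl_j=\frac{2n}{m}\langle Ze_j,NS^{-1}e_j\rangle+2b\,l_j|e_j|^2.
\]
Completing the square shows that $\mathcal Dl_j\ge-\|NS^{-1}\|^2$ always holds.

Let $\mathcal E$ be the event that $\|S-I_q\|$, $\|N_2^\top N_2/p-I_q\|$ and $\|N_1\|/\sqrt p$ are all at most $n^{-1/4}$. Its probability tends to one. On $\mathcal E$, uniformly in $A$, we have $|e_j|^2=1+o(1)$ and $l_j\ge|N_2e_j|^2=p(1+o(1))$. In $\langle Ze_j,NS^{-1}e_j\rangle$, the last $p-q$ rows contribute a positive amount and the first $q$ rows contribute $o(l_j)$. So $\mathcal Dl_j\ge3bp/2$ on $\mathcal E$ for large $n$.

Almost everywhere, the partial derivatives of $T$ with respect to the $w_j$ are nonnegative and sum to $q$. Since $\kappa\tau=2pqn^2/m^2$, it follows that
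\[
\mathcal DT/\tau\ge3/4\ \text{ on }\mathcal E,\qquad\mathcal DT/\tau\ge-\|NS^{-1}\|^2/p\ \text{ off }\mathcal E.
\]
Now $\mathcal Dv=-v^2\,\mathcal DT\,1\{T>-C_0\}$, so
\[
\Delta_n(v,A)\ge\tfrac12\E[v^2]-C\,\Prob(T\le-C_0)-C\,\E[v^2(1+\|NS^{-1}\|^2/p)1_{\mathcal E^c}].
\]
By \eqref{far2} and H\"older's inequality, the last term is $o(1)(1+a_1)^{-2}$ uniformly in $A$. Combining this with \eqref{far1}, \eqref{far2} and concavity, we obtain for large $n$
\[
\Delta_n(u,A)\ge c(1+a_1)^{-2}-C(1+a_1)^{-3}.
\]
This is positive once $a_1$ exceeds a constant that does not depend on $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_main}]
By Proposition~\ref{prop_up} and \eqref{mse}, for each $u\in\mathcal U$,
\begin{align}
\inf_{\rank B\le r,\ \Sigma\succ O}{\rm RI}(\lambda_u;B,\Sigma)\to\frac\phi2\inf_{\rank A\le r}\Delta(u,A), \label{transfer}
\end{align}
and $\lambda_u$ dominates AICc for large $n$ if $u$ is regular.

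Taking $u=v$ and using Theorem~\ref{th_simple} gives the lower bound in (i). The upper bound follows from Proposition~\ref{prop_down}, Theorem~\ref{th_upper} and $\bar\Gamma\le2$.

For (ii), let $u_1=\min\{(-\tr W)_+,L\}$ with $L>0$. Since $\tr A\ge0$, we have $|\tr G+u_1|\le|\tr G|$ pointwise. So $(1-\delta)u_1+\delta v$ is regular. As $L\to\infty$, $\Delta(u_1,O)\to\E[(-\tr G)_+^2]=1$. Letting $\delta\to0$ in \eqref{transfer} proves the first claim. For the second, truncate $-\tr W$ to $[-L,L]$. The gain at $A=O$ then tends to $2$, which matches the upper bound in (i).

Part (iii) follows from Proposition~\ref{prop_down} with Theorem~\ref{th_upper}, and from \eqref{transfer} with Theorem~\ref{th_lower}, because $2\pi^2\rho_r^{-2}=32\log^4r/(\pi^2r^2)$.
\end{proof}

\section{Conclusion}\label{sec:concl}
For fixed $q$ and $p/n\to\gamma\in(0,1)$, we showed that AICc can be dominated by a fixed fraction of its MSE on rank-deficient coefficient matrices. We found the best limiting fraction for large $r$ with $r\log^2r=o(q)$, and showed that in this regime domination reduces it by a factor of four.

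Several questions remain. Theorem~\ref{th_main}(iii) is an iterated limit, and we have not determined how large $n$ must be for a given $q$. The values of $\Gamma(q,r)$ for small $r$, and the constants for $r$ proportional to $q$, are not identified. The rules of Theorem~\ref{th_lower} use the rank bound $r$, whereas $v$ does not, so one may ask whether the factor $\log^4r$ can be attained adaptively. Finally, our results concern the discrepancy of one model, and their effect on variable selection is still to be studied.

\appendix

\section{Interpolation and approximation}
Both lemmas in this section rest on the fact that $\tanh$ maps the strip $|{\rm Im}\,t|<\pi/4$ conformally onto the unit disc.

\begin{lemma}\label{lem_measure}
For $\sigma\ge1$ and $0<\theta<1$, there are probability measures $\nu_0,\nu_1$ on $[0,\theta]$ such that, with an absolute constant $C$,
\[
\left|\int x^j\,{\rm d}(\nu_1-\nu_0)-\frac{4\theta}{\sigma^2}1\{j=1\}\right|\le C\theta^je^{-\pi\sigma/4},\qquad j\ge1.
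\]
\end{lemma}
\begin{proof}
We use the weights of the classical sampling formula for a second derivative. Let $t_l=l\pi/\sigma$ and $x_l=\theta\tanh^2t_l$ for $l\ge1$. Let $\nu_1$ put mass $8/(\pi^2l^2)$ at $x_l$ for odd $l$. Let $\nu_0$ do the same for even $l$ and put the remaining mass $2/3$ at $0$.

Integrate $\tanh^{2j}t/(t^2\sin\sigma t)$ around the strip $|{\rm Im}\,t|\le\pi/4$, closing the contour midway between zeros of the sine. Since $|\tanh t|\le1$ on the strip, the integral is $O(e^{-\pi\sigma/4})$ uniformly in $j$. The sum of the residues is
\[
\frac{1\{j=1\}}\sigma+\frac{2\sigma}{\pi^2}\sum_{l\ge1}\frac{(-1)^l}{l^2}\tanh^{2j}t_l=\frac{1\{j=1\}}\sigma-\frac{\sigma}{4\theta^j}\int x^j\,{\rm d}(\nu_1-\nu_0).\qedhere
\]
\end{proof}

For $\eta>0$, let $\Omega_\eta=\{|z|<1+\eta\}\cup\{{\rm Re}\,z>0,\ |{\rm Im}\,z|<\eta\}$.

\begin{lemma}\label{lem_f}
Fix $\delta\in(0,1)$ and put $K=(2/\pi)(1-\delta)\log r$. There are $\eta\in(0,1/4)$ and $C$, depending only on $\delta$, such that for large $r$ some entire function $f$, real on $\mathbb{R}$ and with $f(0)=0$, has the following properties.
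\begin{enumerate}
\item[(a)] For $a\ge0$,
\[
-\frac{C\min(a,1)}{r}\le f(a)\le\frac1{(1-\delta)K^2}+\frac Cr,\qquad|f'(a)-1|\le CK^2\min(a,1).
\]
\item[(b)] $|f(z)|+|f'(z)|\le e^{CK(1+|{\rm Im}\,z|)}$, and $f,f',f''$ vanish at infinity in each horizontal strip.
\item[(c)] $\int_{\partial\Omega_\eta}(|f'|+|f''|)\,|{\rm d}z|\le Cr^{1-\delta}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first construct a function that does not depend on $r$. Choose $s\in(0,1)$ with $s^2>1-\delta$, and let $\psi_0(z)=\exp\{-(sz)^{2l}\}$. For a large integer $l$, we have $|s^2z\psi_0(z)^2|\le s$ on $\mathbb{R}$ and on the closed unit disc. The function $\psi_0$ decays rapidly in every horizontal strip. So its Fourier transform and the derivatives of that transform decay faster than any exponential. A smooth even cutoff at a high frequency therefore produces $\psi$, real on $\mathbb{R}$, for which $(1+|z|)|\psi-\psi_0|$ is as small as we wish on $|{\rm Im}\,z|\le1$.

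Put $\beta(z)=s^2z\psi(z)^2$. Then $\beta(0)=0$, $\beta'(0)\ge1-\delta$, and $\beta\ge0$ on $[0,\infty)$. By the Paley--Wiener theorem, $\beta$, $\beta'$ and $\beta''$ are $O((1+|z|)^{-2}e^{C|{\rm Im}\,z|})$. By uniform continuity, there are $\eta\in(0,1/4)$ and $\theta<1$ with $|\beta|\le\theta$ on $\overline{\Omega}_\eta$.

Next, let
\[
F(x)=K^{-2}\sin^2(K\artanh\sqrt x).
\]
This is analytic in the unit disc, with $F(0)=0$, $F'(0)=1$ and $|F|\le e^{\pi K/2}=r^{1-\delta}$. On $[0,\theta]$ we have $0\le F\le K^{-2}$, $|F'|\le C$ and $|F''|\le CK^2$, because $y\mapsto\sin^2\sqrt y$ has two bounded derivatives on $[0,\infty)$.

Let $P$ be the Taylor polynomial of $F$ of degree $\lceil C_1K\rceil$. All Taylor coefficients of $F$ are at most $r^{1-\delta}$ in modulus. So for large $C_1$, the function $P-F$ and its first two derivatives are at most $1/r$ in modulus on $|x|\le\theta$. Also, $|P'|+|P''|\le Cr^{1-\delta}$ there. Take $f=P(\beta)/\beta'(0)$. Property (a) follows from the bounds on $[0,\theta]$ and $\beta(a)\le C\min(a,1)$. Properties (b) and (c) follow from the bounds on $P$ and the Paley--Wiener estimates.
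\end{proof}

\section{Matrix lemmas}

\begin{lemma}\label{lem_var}
Let $f$ be as in Lemma~\ref{lem_f}, let $h\in\{f,f'\}$, and define $T_h$ by \eqref{Th}. If $r$ and $q/r$ are sufficiently large, depending on $\delta$, then
\[
\|T_h(A+G)-\tr h(A)\|_2\le Cr^{1-\delta}\qquad\text{whenever }A\succeq O,\ k(A)\le13r.
\]
\end{lemma}
\begin{proof}
Assume that $A$ is diagonal, and expand $\tr h(A+Y)=\sum_{j\ge0}\Phi_j(Y)$ into homogeneous polynomials in $Y$. Then
\[
T_h(A+G)-\tr h(A)=\sum_{j\ge1}H_j,\qquad H_j=\E[\Phi_j(G+{\rm i}G')\mid G].
\]
Cauchy's estimate and Lemma~\ref{lem_f}(b) give $|\Phi_j(Y)|\le2^{-j}qe^{CK(1+\|Y\|)}$. By the Gaussian tail of $\|G\|$ and $K\le q$,
\begin{align}
\|H_j\|_2\le2^{-j}qe^{CK}. \label{crude}
\end{align}
The same bound justifies the termwise expectation above.

For smaller $j$ we need a finer estimate. For standard normal $y$, we have $\E[(x+{\rm i}y)^l]={\rm He}_l(x)$. Expanding in monomials therefore shows that $\|H_j\|_2=\|\Phi_j(\Xi)\|_2$, where $\Xi=(G+{\rm i}G')/\sqrt2$. The resolvent expansion and an integration by parts give
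\begin{align}
\Phi_j(\Xi)=\frac1{2\pi{\rm i}j}\int_{\partial\Omega_\eta}h'(z)\tr\{(\Lambda\Xi)^j\}\,{\rm d}z,\qquad\Lambda=(zI_q-A)^{-1}. \label{contour}
\end{align}
The unbounded contour is allowed by the decay in Lemma~\ref{lem_f}(b). On the contour, $|z|\ge1+\eta$, and $b_i=|\Lambda_{ii}|^2\le\eta^{-2}$. At most $26r/\eta$ eigenvalues of $A$ exceed $\eta/2$. Hence, for large $q/r$,
\[
\frac1q\sum_ib_i\le(1+\eta/2)^{-2}+\frac{26r}{\eta^3q}\le1-\frac\eta2.
\]

Write $\tr\{(\Lambda\Xi)^j\}$ as a sum over closed walks $(i_1,\dots,i_j)$, and apply Wick's formula with
\[
\E[\Xi_{ab}\Xi_{cd}]=0,\qquad\E[\Xi_{ab}\overline{\Xi_{cd}}]=q^{-1}(1\{a=c,b=d\}+1\{a=d,b=c\}).
\]
Fix a walk that visits vertex $i$ exactly $m_i$ times. Its nonzero Wick terms correspond to the ways of ordering and orienting its $j$ labelled edges into a closed walk, where a loop has two orientations. Each term equals $q^{-j}\prod_ib_i^{m_i}$. Such an arrangement is determined by its first oriented edge and by a pairing of the $2m_i$ half-edges at each vertex $i$. So there are at most $2j\prod_i(2m_i-1)!!$ of them.

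Appending one visit to $i$ multiplies $\prod_i b_i^{m_i}(2m_i-1)!!$ by $b_i(2m_i+1)$. Summing over $i_j,\dots,i_1$ in turn, we find
\[
\E\big|\tr\{(\Lambda\Xi)^j\}\big|^2\le2j\left(\frac1q\sum_ib_i+\frac{2j}{q\eta^2}\right)^j\le2j\,(1-\eta/4)^j\qquad\text{for }j\le\eta^3q/8.
\]
By \eqref{contour}, Minkowski's inequality and Lemma~\ref{lem_f}(c), these values of $j$ contribute at most $Cr^{1-\delta}$ to $\sum_j\|H_j\|_2$. By \eqref{crude}, the others contribute at most $2qe^{CK}2^{-\eta^3q/8}$, which is bounded because $K\le\log q$.
\end{proof}

\begin{lemma}\label{lem_eig}
Let $A_n$ be real diagonal $q\times q$ matrices whose diagonal entries converge in $(-\infty,\infty]$. Let $J$ be the set of indices with finite limits, and let $A_{JJ}$ be the limiting block. If $Y_n\to Y$ are complex matrices, then $|J|$ eigenvalues of $A_n+Y_n$ converge to those of $A_{JJ}+Y_{JJ}$, and the others tend to infinity in modulus. For real symmetric $Y_n$, the others tend to $+\infty$.
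\end{lemma}
\begin{proof}
Divide each row $j\notin J$ of $A_n+Y_n-zI_q$ by $(A_n)_{jj}$. The resulting determinant converges, locally uniformly in $z$, to $\det(A_{JJ}+Y_{JJ}-zI)$. Hurwitz's theorem gives the first claim. In the symmetric case the eigenvalues are real and bounded below, which gives the second.
\end{proof}

\end{document}
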